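# Straightness is Enough for Polynomial Stability in Fixed Dimension: Upper and Lower Bounds for Rectified Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified Flow (RF) generates samples by applying Euler's method to a learned drift. Roy et al. (2024) bound the Wasserstein error after $T$ steps by a multiple of $e^{2\widehat L}(\varepsilon+\sqrt\gamma/T)$, where $\widehat L$ is the Lipschitz constant of the learned drift, $\varepsilon$ is its $L^2$ error, and $\gamma$ measures the curvature of the true flow. They ask whether the dependence on $\widehat L$ can be improved. We study this question for a Gaussian source in fixed dimension $d$, with distances truncated at 1 so that rare outliers do not dominate. We prove three results. 1) Under their assumptions alone, the error is at most $C_d(1+\widehat L)^{3d/2+3}(\varepsilon+\sqrt\gamma)$, uniformly in the target and in $T$. 2) For $d\ge2$, this exponent cannot be lowered below $3d/2$, even for exactly straight flows. 3) For $d\geq 2$, the term $\sqrt\gamma$ cannot be made to vanish as $T\to\infty$ without restoring an exponential constant. Indeed, suitable randomized couplings have rectified flows that turn a drift error $e^{-c\widehat L}$ into a sampling error $\widehat L^{-C}$.

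## 1 Introduction

Flow-based generative models transport noise to data along an ordinary differential equation (ODE). Rectified Flow (Liu et al., 2023) tries to straighten the trajectories, so that a few Euler steps suffice. Roy et al. (2024) quantified this benefit through straightness parameters that multiply the discretization term of their Wasserstein bound. The whole bound also carries a Grönwall factor, exponential in the Lipschitz constant $\widehat L$ of the learned drift, and straightness does nothing to reduce it. They leave its improvement open, and the revised version of their paper (Bansal et al., 2026) has the same factor.

Such factors are common. They appear in Albergo & Vanden-Eijnden (2023), and Benton et al. (2024) control them through regularity assumptions on the data. For the probability flow ODE, polynomial guarantees are known with a stochastic corrector (Chen et al., 2023) or an accurate Jacobian (Li et al., 2024). Huang et al. (2024) interpolate between an $L^2$ error and bounds on higher derivatives. He et al. (2026) use Lipschitz continuity to turn an average error into a uniform one, at a dimension-dependent rate, and we use a local form of that conversion. On the negative side, Beyler & Bach (2025) and Zhou (2026) show that a small $L^2$ error alone does not control the Wasserstein distance. To our knowledge, no earlier bound uses straightness to control the amplification of the estimation error.

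Our contributions concern a Gaussian source and a truncated Wasserstein distance.

- *Straightness caps the Grönwall factor.* The error is at most $C_d(1+\widehat L)^{3d/2+3}(\varepsilon+\sqrt{\gamma_1})$, where $\gamma_1$ is the average straightness parameter. We need no spatial regularity of the true drift or of the target. Approximate straightness is the relevant hypothesis, since two rectifications do not always give a straight flow (Pham et al., 2026).

- *The optimal exponent is $3d/2+O(1)$.* For $d\ge2$ and $\alpha>0$, we construct straight flows on which a bounded number of Euler steps amplifies a small drift error by $\widehat L^{3d/2-\alpha}$.

- *Below the cap, amplification can be exponential.* In the plane, we construct rectified flows of randomized couplings on which a drift error grows by $e^{c\widehat L}$ until it reaches $\sqrt\gamma$, up to powers of $\widehat L$.

Section 2 fixes the setting. Section 3 gives the upper bound and Section 4 the two lower bounds. Complete proofs are in the Appendix.

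**Notation.** We write $\|\cdot\|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $B(x,r)$ for a closed ball, $e_i$ for the coordinate vectors, and $\phi$ for the standard Gaussian density. Positive constants $c,C$ may change from line to line, and $C_d$ depends only on $d$.

## 2 Background and preliminaries

### 2.1 Rectified flow

Let $(X_0,X_1)$ be a coupling of $\rho_0=N(0,I_d)$ and a target $\rho_1$. Let $\rho_t$ be the law of $X_t=(1-t)X_0+tX_1$. The rectified flow of the coupling solves
$$\dot Z_t=v_t(Z_t),\qquad Z_0\sim\rho_0,\qquad v_t(x)=\mathbb E[X_1-X_0\mid X_t=x].$$
When this ODE is well posed, $Z_t\sim\rho_t$ (Liu et al., 2023). We consider flows with these marginals and with absolutely continuous velocity $\dot Z_t$.

With $t_k=k/T$, the average and piecewise straightness parameters of Roy et al. are
$$\gamma_1=\int_0^1\mathbb E\|\ddot Z_t\|^2dt,\qquad \gamma_{2,T}=\max_{1\le k\le T}T\int_{t_{k-1}}^{t_k}\mathbb E\|\ddot Z_t\|^2dt .$$
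They satisfy $\gamma_1\le\gamma_{2,T}$, and they vanish exactly for straight flows. Given an estimate $\widehat v$, the sampler is
$$\widehat Y_{t_{k+1}}=\widehat Y_{t_k}+T^{-1}\widehat v_{t_k}(\widehat Y_{t_k}),\qquad \widehat Y_0=Z_0,\qquad \widehat\rho=\mathrm{Law}(\widehat Y_1).$$

**Assumption 2.1.** *For $0\le k\le T$, the map $\widehat v_{t_k}$ is $\widehat L$-Lipschitz and $\|\widehat v_{t_k}-v_{t_k}\|_{L^2(\rho_{t_k})}\le\varepsilon$.*

Under this assumption, and for differentiable $v$, Theorem 3.5 of Roy et al. states that
$$W_2^2(\widehat\rho,\rho_1)\le\frac{27e^{4\widehat L}}{\max\{\widehat L^2,1\}}\Big(\frac{\gamma_{2,T}}{T^2}+\varepsilon^2\Big).\tag{1}$$

### 2.2 The truncated Wasserstein distance

In $W_2$ itself, outliers force an exponential factor. The following tail perturbation is in the spirit of Zhou (2026).

**Example 1.** Let $X_1=X_0$, so that $v=0$, and let $\widehat v_t(x)=\widehat L(x_1-R)_+e_1$, with $L^2$ error $\varepsilon$. The sampler adds $((1+\widehat L/T)^T-1)(x_1-R)_+$ to the first coordinate. This map is the gradient of a convex function, so
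$$W_2(\widehat\rho,\rho_1)=\big((1+\widehat L/T)^T-1\big)\varepsilon/\widehat L.$$
Yet for large $R$, almost all samples are exactly right.

To measure the quality of typical samples, we use
$$\overline W(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\mathbb E\min\{\|X-Y\|,1\}.$$
This distance metrizes weak convergence. Since $\overline W\le W_2$, our lower bounds also hold for $W_2$.

## 3 Main result on Wasserstein convergence

**Theorem 3.1.** *Let $\rho_0=N(0,I_d)$, let Assumption 2.1 hold, and put $\eta=\varepsilon+\sqrt{\gamma_1}$. For every $T\ge1$ and $s\in(0,1]$,*
$$\mathbb P\big(\|\widehat Y_1-Z_1\|>s,\ \|Z_0\|\le 1/s\big)\le C_d(1+\widehat L)^{3d+6}\,\eta^2/s^2.\tag{2}$$
*Moreover,*
$$\overline W(\widehat\rho,\rho_1)\le C_d(1+\widehat L)^{3d/2+3}\big(\varepsilon+\sqrt{\gamma_1}\big).\tag{3}$$

*Proof sketch.* Straightness implies that the lines $x+t\widehat v_0(x)$ nearly follow the learned drift. We apply Grönwall's inequality only over time blocks of length about $1/\widehat L$. After each block, we find another line passing exactly through the sampler's current position and restart the comparison from it. Borsuk's theorem provides this line. The errors of successive blocks then add instead of multiplying. See Appendix A.1.

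For bounded targets, clipping the output recovers a bound in $W_2$.

**Corollary 3.2.** *Suppose also that $\eta>0$ and that $\rho_1$ is supported in a ball of radius $R\ge1$. Let $\widehat\rho^{\,R}$ be the law of the projection of $\widehat Y_1$ onto that ball. Then*
$$W_2^2(\widehat\rho^{\,R},\rho_1)\le C_dR^2(1+\widehat L)^{3d+6}\,\eta^2\log(e+1/\eta).$$

## 4 Little further improvement is possible

### 4.1 Straight flows require the exponent $3d/2$

**Theorem 4.1.** *Let $d\ge2$ and $\alpha>0$. There are $T$, $L_0$ and $c>0$, depending only on $d$ and $\alpha$, with the following property. For all $\widehat L\ge L_0$ and $\varepsilon>0$, there are a straight flow from $N(0,I_d)$ with smooth $\widehat L$-Lipschitz drift, and an estimate satisfying Assumption 2.1, such that*
$$\overline W(\widehat\rho,\rho_1)\ge c\min\{1,\ \widehat L^{3d/2-\alpha}\varepsilon\}.$$

Thus the optimal exponent in (3) lies between $3d/2$ and $3d/2+3$. On these examples a single Euler step with the same $\widehat v_0$ has error at most $\varepsilon$, so the additional steps cause all of the amplification.

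*Proof sketch.* The estimate gathers the samples into point clusters and merges them repeatedly by small kicks. Three effects make a kick cheap in squared $L^2(\rho_t)$ norm:

- It is applied only in a tiny ball around each cluster.
- A shear converts it into a displacement $\widehat L$ times larger, so few clusters are needed.
- Each cluster sits where the true flow has expanded strongly, so the true density there is low.

Each effect saves a factor $\widehat L^{d-O(1)}$. See Appendix A.2.1.

### 4.2 Curved flows can amplify errors exponentially

Unlike (1), the bound (3) does not divide $\sqrt\gamma$ by $T$. The next theorem shows that this cannot be avoided.

**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, $\widehat L\ge C$, $\gamma\in(0,1]$ and $\varepsilon>0$. There are a coupling with source $N(0,I_d)$, whose rectified drift is smooth and $\widehat L$-Lipschitz, and an estimate $\widehat v$, such that for every $T\ge e^{2\widehat L}$ Assumption 2.1 holds, $\gamma_{2,T}\le\gamma$, and*
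$$\overline W(\widehat\rho,\rho_1)\ge\widehat L^{-C}\min\{\sqrt\gamma,\ e^{c\widehat L}\varepsilon\}.$$

Take $\gamma=1$ and $\varepsilon=e^{-c\widehat L}$, and let $T\to\infty$. It follows that any bound $\overline W\le A(\widehat L)(\varepsilon+a_T\sqrt{\gamma_{2,T}})$ with $a_T\to0$, valid for all couplings, needs $A(\widehat L)\ge \widehat L^{-C}e^{c\widehat L}$.

*Proof sketch.* A rectified drift must be the mean velocity of particles that move on straight lines. A travelling shear wave is such a motion, and a mixture of these waves approximates a chaotic stirring flow. The estimate herds the samples onto nearby trajectories whose endpoints lie on a sparse family of lines. See Appendix A.2.2.

Together with (1), Theorems 3.1 and 4.2 locate the level at which exponential amplification stops.

**Corollary 4.3.** *Let $d\ge2$, $\widehat L\ge C$, $T\ge e^{2\widehat L}$, $\gamma\in(0,1]$ and $\sqrt\gamma/T\le\varepsilon\le\sqrt\gamma$. Let $\mathcal E$ be the supremum of $\overline W(\widehat\rho,\rho_1)$ over rectified flows from $N(0,I_d)$ with differentiable drift and $\gamma_{2,T}\le\gamma$, and over estimates satisfying Assumption 2.1. Then*
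$$\widehat L^{-C}\min\{\sqrt\gamma,e^{c\widehat L}\varepsilon\}\le\mathcal E\le C_d\widehat L^{3d/2+3}\min\{\sqrt\gamma,e^{2\widehat L}\varepsilon\}.$$

## 5 Discussion and future works

Straightness is usually valued because it reduces discretization error. In fixed dimension, it also limits how far a Lipschitz estimation error can carry typical samples.

Several questions remain. The exponents in Theorems 3.1 and 4.1 differ by 3. Our lower bounds use adversarial estimates and purpose-built couplings, and we do not claim that these couplings arise by reflow from the independent coupling. Finally, Theorem 4.2 needs $\varepsilon>0$. We do not know whether an exponential factor is necessary in front of $\gamma_{2,T}/T^2$ when the rectified drift is known exactly.

# Appendix

## A.1 Proofs of Section 3

### A.1.1 An approximate left inverse gives exact preimages

Borsuk's theorem states that a continuous odd map $B(0,r)\to\mathbb R^d$ with no zero on the boundary has odd Brouwer degree. The next lemma adapts the standard derivation of invariance of domain from it (Deimling, 1985, §4).

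**Lemma A.1.** *Let $H:\mathbb R^d\to\mathbb R^d$ be continuous and $G:\mathbb R^d\to\mathbb R^d$ be $\Lambda$-Lipschitz, with $\|G(H(x))-x\|\le M$ on $B(z,r)$. If $\Lambda\|y-H(z)\|+2M<r$, then $y=H(z')$ for some $z'$ with*
$$\|z'-z\|\le\Lambda\|y-H(z)\|+2M.$$

*Proof.* For $x,x'\in B(z,r)$,
$$\Lambda\|H(x)-H(x')\|\ge\|x-x'\|-2M.\tag{A.1}$$
Put $F_\theta(u)=H(z+u)-H(z-\theta u)$ for $\theta\in[0,1]$. On the sphere $\|u\|=r$, (A.1) gives
$$\|F_\theta(u)\|\ge(r-2M)/\Lambda>\|y-H(z)\|.$$
Hence $F_1$, $F_0$ and $F_0-(y-H(z))$ have the same degree. Since $F_1$ is odd, this degree is nonzero. So $H(z')=y$ for some $z'\in B(z,r)$, and (A.1) bounds $\|z'-z\|$. ∎

### A.1.2 Proof of Theorem 3.1 and Corollary 3.2

Put $\Lambda=1+\widehat L$ and $h=1/T$. Define
$$H_k(x)=x+t_k\widehat v_0(x),\qquad G_k(y)=y-t_k\widehat v_{t_k}(y),\qquad g_k(x)=\widehat v_{t_k}(H_k(x))-\widehat v_0(x).$$
The maps $H_k$ and $G_k$ are $\Lambda$-Lipschitz, $g_k$ is $\Lambda^2$-Lipschitz, and $G_k(H_k(x))=x-t_kg_k(x)$.

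**Step 1: the residuals are small in $L^2$.** By Cauchy–Schwarz, $\dot Z_t-\dot Z_0$ and $Z_t-Z_0-t\dot Z_0$ have $L^2$ norm at most $\sqrt{\gamma_1}$. Therefore
$$\|H_k(Z_0)-Z_{t_k}\|_{L^2}\le\eta.\tag{A.2}$$
Pass from $\widehat v_{t_k}(H_k(Z_0))$ to $\widehat v_0(Z_0)$ through $\widehat v_{t_k}(Z_{t_k})$, $\dot Z_{t_k}$ and $\dot Z_0$. This gives
$$\|g_k\|_{L^2(\rho_0)}\le\widehat L\eta+2\varepsilon+\sqrt{\gamma_1}\le2\Lambda\eta.\tag{A.3}$$

**Step 2: a pathwise estimate.** Fix $r\in(0,1]$ and let $M_k(x)=\max_{B(x,r)}\|g_k\|$. Cut the steps into blocks with endpoints $0=k_0<\dots<k_J=T$. Each block has $\lceil T/\Lambda\rceil$ steps, except that the last may be shorter, so $J\le2\Lambda$. Set
$$q_j(x)=e\Lambda h\sum_{k_j\le k<k_{j+1}}M_k(x)+2M_{k_{j+1}}(x),\qquad Q=\sum_{j<J}q_j.$$
We claim that, for the sampler started at $x$,
$$Q(x)<r/2\quad\Longrightarrow\quad\|\widehat Y_1-H_T(x)\|\le\Lambda r/2.\tag{A.4}$$

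We construct points $z_j$ with $\widehat Y_{t_{k_j}}=H_{k_j}(z_j)$ and $\|z_j-x\|\le\sum_{i<j}q_i$, starting from $z_0=x$. Given $z_j$, let $D_k=\|\widehat Y_{t_k}-H_k(z_j)\|$. Then $D_{k_j}=0$ and
$$D_{k+1}\le(1+h\widehat L)D_k+hM_k.$$
Since $(1+h\widehat L)^{\lceil T/\Lambda\rceil-1}\le e$, we obtain
$$\Lambda D_{k_{j+1}}+2M_{k_{j+1}}\le q_j<r/2.$$
Apply Lemma A.1 to $H_{k_{j+1}}$ and $G_{k_{j+1}}$ on $B(z_j,r/2)\subset B(x,r)$. It gives $z_{j+1}$ within $q_j$ of $z_j$. At the end, $\widehat Y_1=H_T(z_J)$ with $\|z_J-x\|<r/2$, which proves (A.4).

**Step 3: $Q$ is rarely large.** Write $Q=\sum_kw_kM_k$, where $w_k\ge0$ and $\sum_k w_k\le7\Lambda$. With $\beta=r/(28\Lambda)$,
$$Q\le r/4+\beta^{-1}\sum_kw_kM_k^2\,\mathbf 1\{M_k>\beta\}.$$
If $M_k(x)>\beta$, then $\|g_k\|\ge M_k(x)/2$ on a ball of radius $\beta/(2\Lambda^2)$ inside $B(x,2r)$. Hence
$$M_k(x)^2\,\mathbf 1\{M_k(x)>\beta\}\le\frac{4(112\Lambda^3)^d}{|B(0,2r)|}\int_{B(x,2r)}\|g_k(y)\|^2dy.$$
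When $\|x\|\le1/r$ and $\|y-x\|\le2r$, we have $\phi(x)\le e^4\phi(y)$. Fubini's theorem and (A.3) therefore give
$$\mathbb E\big[M_k(Z_0)^2\,\mathbf 1\{M_k(Z_0)>\beta,\ \|Z_0\|\le1/r\}\big]\le C_d\Lambda^{3d+2}\eta^2.$$
By Markov's inequality,
$$\mathbb P\big(Q(Z_0)\ge r/2,\ \|Z_0\|\le1/r\big)\le C_d\Lambda^{3d+4}\eta^2/r^2.$$
Take $r=s/\Lambda$ and use (A.4). Since (A.2) gives $\mathbb P(\|H_T(Z_0)-Z_1\|>s/2)\le4\eta^2/s^2$, we obtain (2).

**Step 4: integration.** Let $D=\|\widehat Y_1-Z_1\|$. Write the right side of (2) as $b^2/s^2$, where we may assume $b\ge\eta$. We claim that
$$\mathbb E\min\{D,1\}\le C_db,\qquad \mathbb E\min\{D,1\}^2\le C_db^2\log(e+1/b).$$
If $b=0$, then $D=0$ almost surely by (2). If $b\ge1/2$, both bounds are trivial.

Otherwise choose $s_0\le1$ with $s_0^{-2}=C_d\log(1/b)$ and $\mathbb P(\|Z_0\|>1/s_0)\le b^2$. Applying (2) at $\min\{s,s_0\}$ yields
$$\mathbb P(D>s)\le 2b^2/s^2+2b^2/s_0^2,\qquad 0<s\le1.$$
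Use this bound on $[b,1]$ and the bound 1 on $[0,b]$. Integrating against $ds$ and against $2s\,ds$ proves the claim.

The first inequality of the claim is (3). The projected output lies within $2R\min\{D,1\}$ of $Z_1$, so the second gives Corollary 3.2. ∎

## A.2 Proofs of Section 4

Both proofs end with Lemma A.2 in Appendix A.3. Notation is local to each proof.

### A.2.1 Proof of Theorem 4.1

Fix an integer $p\ge\max\{3,d/(2\alpha)\}$, and put $J=2pd$ and $T=dJ+1$. Constants depend only on $d$ and $p$. For a large integer $m$ and a number $\sigma\in(0,1]$, both chosen at the end, set
$$K=m^p,\qquad\delta_j=\sigma m^{j-J}/K,\qquad r_j=\delta_{j+1}/K,\qquad\Gamma_j=\delta_j\mathbb Z^d.$$

**Step 1: the straight flow.** Let $N$ be the shift $N\xi=(\xi_2,\dots,\xi_d,0)$, and let $S=\mathrm{diag}(K,\dots,K,1)$. Then $A=SNS^{-1}$ has superdiagonal $(1,\dots,1,K)$ and no other nonzero entries.

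For $0\le j<J$, choose a smooth, odd, $K\delta_j$-periodic function $P_j$ such that:

- $P_j'=K$ on $[-2r_j,2r_j]$;
- $-1/(2J)\le P_j'\le K$ and $|P_j|\le3\delta_{j+1}$ everywhere;
- $P_j$ vanishes at distance at least $10J\delta_{j+1}$ from $K\delta_j\mathbb Z$.

Such a function rises steeply and returns slowly to zero. There is room for this because $m>10J$ and $p\geq 3$ give
$$10J\delta_{j+1}<K\delta_j/m.\tag{A.5}$$
Put $P=\sum_jP_j$, so that $-1/2\le P'\le JK$, and $|P|\le1$ for large $m$. Define
$$a(x)=Ax+(P(x_1),\dots,P(x_{d-1}),0),\qquad H_t(x)=x+ta(x).$$
The map $H_t$ is triangular, with diagonal derivatives at least $1/2$, so it is a smooth diffeomorphism. Hence the coupling $X_1=H_1(X_0)$ has drift $v_t=a\circ H_t^{-1}$, and its flow $Z_t=H_t(Z_0)$ is straight.

To bound the Lipschitz constant, write $\nabla a=E+A$ with $E$ diagonal, and put $D=I+tE$. In
$$A(D+tA)^{-1}=A\sum_{i<d}(-tD^{-1}A)^iD^{-1},$$
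each entry contains the entry $K$ of $A$ at most once, and $\|D^{-1}\|\le2$. So this matrix has norm at most $CK$. Also $\|ED^{-1}\|\le CK$ and $\|tED^{-1}\|\le1$. Therefore
$$(\nabla v_t)\circ H_t=ED^{-1}+(I-tED^{-1})A(D+tA)^{-1}$$
has norm at most $CK$.

Call $\xi$ *clean* if $P(K\xi_i)=0$ for all $i<d$. A clean point satisfies $H_t(S\xi)=S(I+tN)\xi$.

**Step 2: a rounding scheme.** For $0\le j<J$, stage $j$ consists of the steps $k\in I_j=\{jd+1,\dots,jd+d\}$. Put
$$f_k=(I+t_{k+1}N)^{-1}e_d=\big((-t_{k+1})^{d-1},\dots,-t_{k+1},1\big).$$
The matrix $F_j$ with columns $(f_k)_{k\in I_j}$ is an invertible rational Vandermonde matrix. Let $q$ be a common denominator of the entries of all $F_j$ and $F_j^{-1}$. It depends only on $d$ and $p$.

For $k\in I_j$, let $R_k$ expand a vector in the basis $F_j$ and round its $f_k$-coefficient down to a multiple of $q^3\delta_{j+1}$. Thus
$$R_k(\xi)=\xi+s_k(\xi)f_k,\qquad|s_k|\le q^3\delta_{j+1}.$$
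Suppose a point enters stage $j$ in $q^2\Gamma_j$. Its coefficients then lie in $q\delta_j\mathbb Z$ throughout the stage, so the point stays in $\Gamma_j$. It leaves the stage in $q^2\Gamma_{j+1}$.

For the initial step, let $R_0$ act on each coordinate as follows. It sends $q^2\delta_0[i-\frac14,i+\frac14]$ to $q^2\delta_0i$ for each $i\in\mathbb Z$, and it interpolates linearly in between. Then $SR_0S^{-1}$ is 2-Lipschitz and moves points by at most $CK\delta_0$.

For a seed $x$, define $\xi^1=R_0(S^{-1}x)$ and $\xi^{k+1}=R_k(\xi^k)$. Call $x$ *good* if $\xi^1\in q^2\Gamma_0$ and $\xi^1,\dots,\xi^T$ are all clean.

**Step 3: good seeds have probability at least $c$.** As $m\to\infty$, the probability that $\xi^1\in q^2\Gamma_0$ tends to $2^{-d}$, uniformly in $\sigma$. On this event $\xi^T\in\Gamma_J$, so $\xi^T$ is clean. For $k\in I_j$, the first $d-1$ coordinates of $S\xi^k$ lie in $K\delta_j\mathbb Z$. We check that each $P_i$ vanishes at these coordinates.

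- If $i\le j$, this follows from oddness and periodicity.
- If $i=j+1$, then (A.5) shows that the support of $P_i$ meets $K\delta_j\mathbb Z$ only in $K\delta_i\mathbb Z$, where $P_i=0$.
- If $i\ge j+2$, then $|S\xi^k-x|_\infty\le CK\delta_{j+1}\le CK\delta_i/m$. By (A.5), it suffices that $x_1,\dots,x_{d-1}$ lie farther than $CK\delta_i/m$ from $K\delta_i\mathbb Z$.

By Lemma A.2(a) and a union bound, the last condition excludes probability at most $C/m$.

**Step 4: the estimate.** Set
$$\widehat v_0(x)=T\big(H_{t_1}(SR_0S^{-1}x)-x\big),\qquad\widehat v_1=v_1.$$
For $k\in I_j$, put $y_\xi=S(I+t_kN)\xi$ and
$$\widehat v_{t_k}(y)=v_{t_k}(y)+T\sum_{\text{clean }\xi\in\Gamma_j}s_k(\xi)\Big(1-\frac{\|y-y_\xi\|}{r_j}\Big)_+e_d.$$
Distinct centres are at least $\delta_j>2r_j$ apart, as one sees from the last coordinate in which their indices differ. The bumps are therefore disjoint, and their slopes are at most $Tq^3K$. So all the maps $\widehat v_{t_k}$ and $v_t$ are $C_1K$-Lipschitz for a constant $C_1$.

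For a good seed, we claim that $\widehat Y_{t_k}=H_{t_k}(S\xi^k)$ for $1\le k\le T$. This holds for $k=1$ by definition. If it holds for $k$, then
$$\widehat Y_{t_{k+1}}=S(I+t_{k+1}N)\xi^k+s_k(\xi^k)e_d=S(I+t_{k+1}N)\xi^{k+1},$$
which proves it for $k+1$. In particular, the first coordinate of $\widehat Y_1$ lies in $K\delta_J\mathbb Z=\sigma\mathbb Z$.

The first coordinate of $H_1(x)$ is $x_1+P(x_1)$ plus a function of $x_2$. Since $|P|\le1$ and $P'\ge-1/2$, the first coordinate of $Z_1$ is spread in the sense of Appendix A.3. Lemma A.2(b) gives
$$\overline W(\widehat\rho,\rho_1)\ge c\sigma.\tag{A.6}$$

**Step 5: the estimation error.** At time 0, since $d\ge2$,
$$\|\widehat v_0-v_0\|_\infty\le CK^2\delta_0=C\sigma K^{1-2d}\le C\sigma K^{-3d/2}.$$

Now let $k\in I_j$ and $t=t_k$, so that $tK\ge2$ for large $m$. Let $z=S\xi$ with $\xi\in\Gamma_j$ clean, and suppose $H_t(x)\in B(y_\xi,r_j)$. We show that $|x-z|_\infty\le2r_j$.

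First, $|x_d-z_d|\le r_j$. For $i<d$, the increasing function $\psi=\mathrm{id}+tP$ has slope at least $tK$ on $[z_i-2r_j,z_i+2r_j]$. Descending through $i=d-1,\dots,1$, we find
$$|\psi(x_i)-\psi(z_i)|\le r_j+t\,|(A(x-z))_i|\le2tKr_j,$$
and hence $|x_i-z_i|\le2r_j$.

Consequently $\det\nabla H_t\ge(K/T)^{d-1}$ on the preimage of $B(y_\xi,r_j)$, and
$$\rho_t(B(y_\xi,r_j))\le Cr_j^dK^{-(d-1)}\max_{|x-z|_\infty\le2}\phi(x).$$
The lattice $S\Gamma_j$ has cells of volume $K^{d-1}\delta_j^d$ with sides at most 1. So these maxima sum to at most $C/(K^{d-1}\delta_j^d)$. It follows that
$$\|\widehat v_t-v_t\|_{L^2(\rho_t)}^2\le C\delta_{j+1}^2\,\frac{(\delta_{j+1}/K)^d}{K^{2(d-1)}\delta_j^d}\le C\sigma^2m^dK^{-3d}\le C\sigma^2K^{-3d+2\alpha}.$$

Finally, let $m$ be the largest integer with $C_1m^p\le\widehat L$, and take $\sigma=\min\{1,c\,\varepsilon K^{3d/2-\alpha}\}$ with $c$ small. Then Assumption 2.1 holds and $K\ge c\widehat L$, so (A.6) proves the theorem. ∎

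### A.2.2 Proof of Theorem 4.2

It suffices to treat $d=2$, since further coordinates can be left at rest. All constants are absolute. Let $N=2\lfloor c_0\widehat L\rfloor$ and $w=c_1/N$, where $c_0$ and $c_1$ are small constants. We take $\widehat L$ large.

**Step 1: a stirring field.** Alternating shears are a classical model of mixing (Pierrehumbert, 1994). We use a smoothed piecewise linear version, similar to that of Elgindi et al. (2023).

Divide $[\frac12,1]$ into $N$ equal windows with endpoints $\tau_0<\dots<\tau_N$. Inside each window, place a rescaled copy of a fixed smooth nonnegative bump, normalized to have integral 1. Let $m_1$ be the sum of the bumps in the odd windows, and $m_2$ the sum in the even windows.

Take the mean-zero, 1-periodic triangle wave with slopes $\pm4$ and corners at $\frac12\mathbb Z$. Let $a$ be its mollification by a rescaled fixed kernel supported in $[-w,w]$. Define
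$$U(t,\xi)=\big(m_1(t)a(\xi_2),\ m_2(t)a(\xi_1)\big).$$
Then $\|U\|,\|\nabla_\xi U\|\le CN$ and $\|\partial_tU\|\le CN^2$.

Extended periodically in $t$, the field $U$ has $C^5$ norm at most $CN^6$. Truncating its Fourier series at frequency $N^4$ gives a field $V$ with $\|V-U\|_{C^1}\le CN^{-2}\le w/4$. Here and below, $C^1$ norms are taken in $(t,\xi)$.

**Step 2: realization as a rectified flow.** Since $a$ has mean zero, $V$ is a sum of $M\le CN^8$ terms of the form
$$b\cos\big(2\pi k(\xi_j-\nu t)+\theta\big)e_i,\qquad i\ne j,\quad k\ne0.$$
To each term associate the two fields
$$2Mb\cos\big(2\pi k(\xi_j-\nu t)+\theta\big)e_i+\nu e_j\qquad\text{and}\qquad-\nu e_j.$$
The resulting $2M$ fields $u_n$ have average $V$ and $C^1$ norms at most $N^C$. For each of them, the map $\xi\mapsto\xi+tu_n(0,\xi)$ preserves area, and its inverse is $\xi\mapsto\xi-tu_n(t,\xi)$.

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals 1 on $[-3,3]^2$ and vanishes outside $[-4,4]^2$. For a small $\ell>0$, define a coupling as follows. Draw $X_0\sim N(0,I_2)$ and an independent uniform index $n$. With probability $\chi(X_0)$, put $X_1=X_0+\ell u_n(0,X_0/\ell)$. Otherwise put $X_1=X_0$.

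Write $x=\ell\xi$, $f=\chi\phi$ and $r_n=f(x-t\ell u_n(t,\xi))-f(x)$. Let $\langle\cdot\rangle$ denote the average over $n$. The density and the drift of this coupling are exactly
$$\rho_t(x)=\phi(x)+\langle r_n\rangle,\qquad\frac{v_t(x)}{\ell}=\chi(x)V+\frac{\langle u_nr_n\rangle-\chi(x)V\langle r_n\rangle}{\phi(x)+\langle r_n\rangle}.$$
We have $\|r_n\|_{C^1}\le\ell N^C$. For small $\ell$, the function $r_n$ vanishes unless $x\in[-5,5]^2$, where $\phi\ge c$. Hence there is a constant $C_0$ such that, for $\ell\le N^{-C_0}$,
$$\rho_t\le2\phi,\qquad\big\|\ell^{-1}v_t(\ell\xi)-\chi(\ell\xi)U(t,\xi)\big\|_{C^1}\le w.\tag{A.7}$$
With $c_0$ small, this has the following consequences:

- $\mathrm{Lip}(v_t)\le CN\le\widehat L/8$ for all $t$, and $\mathrm{Lip}(v_t)\le1$ for $t\le\frac12$.
- $\|v_t\|\le CN\ell\le\frac12$ and $\|\partial_tv_t\|\le CN^2\ell$.
- $\|\ddot Z_t\|\le CN^2\ell$, so $\gamma_{2,T}\le CN^4\ell^2$ for every $T$.

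**Step 3: stretching.** Call a point of $[-1,1]^2$ *good* if the trajectory through it at time $\frac12$ has both $\xi$-coordinates at distance at least $4w$ from $\frac12\mathbb Z$ at every time $\tau_n$. By (A.7) and Lemma A.2(a), this distance condition fails with probability at most $CNw$. Choose $c_1$ small. Then the good set has $\rho_{1/2}$-measure at least $c$, and hence area at least $c$.

At time $\frac12$, start one trajectory at a good point. Start a second at offset $se_2$ in $\xi$-coordinates, where $0\le s\le w2^{-N}$. Both stay in the region where $\chi=1$. Let $\Delta$ be their difference.

Suppose that $|\Delta|_\infty=|\Delta_2|=D\le w$ at the start of an odd window. By (A.7), each second coordinate moves by at most $w$ during the window. Both therefore stay in a single interval on which $a$ is affine, and
$$\dot\Delta=(\pm4m_1\Delta_2,0)+O(w|\Delta|_\infty)$$
with a fixed sign. By Grönwall's inequality, the difference at the end of the window is $(\Delta_1\pm4\Delta_2,\Delta_2)+O(wD)$. Its first coordinate is dominant and has size at least $2D$. The same holds in even windows with the coordinates exchanged. So $|\Delta|_\infty$ at least doubles in each window, as long as it starts the window at size at most $w$.

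The continuous function $s\mapsto\max_n|\Delta(\tau_n)|_\infty$ therefore vanishes at $s=0$ and is at least $w$ at $s=w2^{-N}$. Choose $s$ at which it equals $w$. Doubling then holds in every window and $N$ is even, so $|\Delta_2(1)|=w$.

Return to $x$-coordinates, and put
$$\sigma=\ell w,\qquad\delta=2^{-N}\sigma.$$
Let $E$ be the set of positions in $[-2,2]^2$ at time $\frac12$ whose trajectories end with second coordinate in $\sigma\mathbb Z$. By the intermediate value theorem, every good point is within $\delta$ of $E$.

**Step 4: the estimate.** Let $\{z_i\}$ be a maximal $\delta$-separated subset of $E$. The balls $B(z_i,2\delta)$ cover the good set, so there are at least $c/\delta^2$ of them. Let $z_i(t)$ be the true trajectory through $z_i$ at time $\frac12$. On $[0,\frac12]$, these trajectories stay in $[-3,3]^2$ and are more than $\delta/2$ apart.

Let $\zeta(u)=u$ for $\|u\|\le\delta/8$, and $\zeta(u)=(\delta/4-\|u\|)_+u/\|u\|$ otherwise. This map is 1-Lipschitz. Define
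$$\widehat v_t(y)=v_t(y)-\mathbf 1\{t<\tfrac12\}\,\frac{\widehat L}2\sum_i\zeta(y-z_i(t)).$$
The summands have disjoint supports. So $\widehat v_t$ is $\widehat L$-Lipschitz, and
$$\|\widehat v_t-v_t\|_\infty\le\widehat L\delta\le C\ell2^{-N}.$$

The disjoint balls $B(z_i(0),\delta/8)$ have total Gaussian measure at least $c$. Consider a solution of the learned ODE that starts in one of them. Its distance to $z_i(t)$ decays at rate at least $\widehat L/2-1$ until time $\frac12$, and then grows at rate at most $\widehat L/8$. So it ends within $\delta$ of $z_i(1)$.

**Step 5: conclusion.** The field $\widehat v$ is bounded by $C\widehat L\ell$, and it is $C\widehat L^2\ell$-Lipschitz in time on each half of $[0,1]$. Each Euler step therefore has local error at most $C\widehat L^2\ell/T^2$. The only possible exception is the step containing $\frac12$, whose error is at most $C\widehat L\ell/T$. For $T\ge e^{2\widehat L}$, the global error is at most
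$$Ce^{\widehat L}\widehat L^2\ell/T\le C\widehat L^3e^{-\widehat L}\sigma.$$

Thus, with probability at least $c$, the second coordinate of $\widehat Y_1$ lies within $(2^{-N}+C\widehat L^3e^{-\widehat L})\sigma$ of $\sigma\mathbb Z$. The second coordinate of $Z_1$ is spread, by (A.7). For large $\widehat L$, Lemma A.2(b) gives
$$\overline W(\widehat\rho,\rho_1)\ge c\sigma\ge c\ell/N.$$
Choose $\ell=c\min\{N^{-C_0},\sqrt\gamma/N^2,2^N\varepsilon\}$ with $c$ small. Then Assumption 2.1 holds and $\gamma_{2,T}\le\gamma$. Since $\gamma\le1$, the stated bound follows. ∎

## A.3 Auxiliary results

On the real line, let $\Psi(y)=2\max_{|u-y|\le1}\phi(u)$. Call a real random variable *spread* if its law is a mixture of translates of densities bounded by $\Psi$.

**Lemma A.2.** *There is an absolute constant $C_*\ge2$ such that the following hold for every spread $Y$ and every $\sigma\in(0,1]$.*

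*(a) For all $\theta>0$, $\mathbb P(\mathrm{dist}(Y,\sigma\mathbb Z)\le\theta\sigma)\le C_*\theta$.*

*(b) Let $\pi_0\in(0,1]$ and $\theta=\pi_0/(2C_*)$. If $\mathbb P(\mathrm{dist}(Y',\sigma\mathbb Z)\le\theta\sigma/2)\ge\pi_0$, then every coupling of $Y$ and $Y'$ satisfies $\mathbb E\min\{|Y-Y'|,1\}\ge\pi_0\theta\sigma/4$.*

*Proof.* Since $\Psi$ is unimodal, for every $u$ we have
$$\sum_{i\in\mathbb Z}\Psi(u+i\sigma)\le\sigma^{-1}\int\Psi+2\max\Psi.$$
Integrating over an interval of length $2\theta\sigma$ proves (a) for each translate, and hence for mixtures.

For (b), part (a) shows that with probability at least $\pi_0/2$, the variable $Y'$ is within $\theta\sigma/2$ of $\sigma\mathbb Z$ while $Y$ is farther than $\theta\sigma$ from it. On that event $|Y-Y'|\ge\theta\sigma/2$. ∎
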